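# When Label-Preserving Augmentation Can Ruin an Accurate Matérn Interpolant and How Many Points It Takes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding correctly labeled points can increase the test error of a minimum norm interpolant. We ask whether an already accurate interpolant must at least stay accurate. We take noiseless labels, a worst-case target of bounded norm, and uniform test inputs on a $D$-dimensional cube. For Matérn kernels of smoothness $\nu$ we answer the question in all cases. Accuracy is retained exactly when $D=1$, or $D=2$ and $\nu\le 1/2$. Otherwise, label-preserving perturbations of one training point can raise an arbitrarily small error to a fixed constant. When $D\ge2$ and $\nu>1$ this takes exactly $\lceil\nu\rceil$ perturbations. In the remaining unstable cases no bounded number suffices. In all unstable cases and for large, well-spread training sets, correctly labeled points can push the error up to the order of the worst error over the whole unit ball. For cubic splines on an interval, we show that the augmented error is controlled by the fourth root of the standard error, and that a staircase attains this bound.

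## 1 Introduction

We study what correctly labeled data can do to a predictor that is already good. Suppose the minimum norm interpolant of the training set has tiny test error and the true function has bounded norm. If we add inputs with their true labels and refit, must the error stay small?

Anonymous (n.d.), henceforth the *source paper*, showed that the error can increase, and gave two quantitative results. Its Theorem 1 says that a large increase needs a large *complexity gap*, meaning that the target has much larger norm than the standard fit. Its Theorem 4 gives a cubic spline staircase for which the error ratio is at least quadratic in the number of stairs. There the domain and the target grow, and the damage occurs in a rarely sampled tail. Both results leave room for a stronger guarantee that also uses the accuracy of the standard fit.

We determine when such a guarantee exists. As an example of failure, take the Matérn-3/2 kernel in the plane and any set of at least two interior training inputs. There is a $c>0$ such that, for every $\eta>0$, some target of norm at most one has standard error below $\eta$ and augmented error above $c$. The augmentation consists of **two** slightly displaced copies of one training point, both carrying its label, which is also their true label. One added point cannot have this effect. On the line, no number of added points can.

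Our main result (Theorem 1) gives this classification for every Matérn kernel in every dimension. Theorem 2 shows that in dimension at least two, the failure occurs for all strictly positive definite kernels with a continuously differentiable feature map. Theorem 3 identifies the size of the harm in the unstable Matérn cases: for large, well-spread training sets, standard accuracy improves the worst-case bound by at most a constant factor. On the line, Theorem 4 finds the sharp guarantee for cubic splines.

## 2 Setting

**Well-specified kernel regression.** Test inputs are uniform on $\mathcal X=[0,1]^D$, and $\|\cdot\|_{\mathcal X}$ denotes the $L^2(\mathcal X)$ norm. The target $f^\star$ lies in the reproducing kernel Hilbert space $H$, with norm $\|\cdot\|$, of a continuous, strictly positive definite kernel $k$ on $\mathbb R^D$. Labels are noiseless. This is the linear model of the source paper with features $\Phi(x)=k(\cdot,x)$.

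**Minimum norm estimators.** Let $I(Y)\subset H$ be the space of functions vanishing on a set $Y$. Let $Q_Y$ be the orthogonal projection onto $I(Y)$, and let $P_Y=\mathrm{Id}-Q_Y$. Given finite sets of standard inputs $X$ and extra inputs $E$ in $\mathcal X$, the two estimators are
$$\hat f_{\rm std}=P_Xf^\star,\qquad \hat f_{\rm aug}=P_{X\cup E}f^\star .$$
With $e=Q_Xf^\star$, their risks and the complexity gap are
$$R_{\rm std}=\|e\|_{\mathcal X}^2,\qquad R_{\rm aug}=\|Q_{X\cup E}\,e\|_{\mathcal X}^2,\qquad \Delta=\|f^\star\|^2-\|\hat f_{\rm std}\|^2=\|e\|^2 .$$

**Harm profile.** For fixed $X$ and a budget $N\in\mathbb N\cup\{\infty\}$, define
$$\omega_N(\eta)=\sup\{R_{\rm aug}:\ \Delta\le1,\ R_{\rm std}\le\eta,\ |E|\le N\}.$$
The set $E$ is finite even when $N=\infty$. A guarantee that accuracy survives $N$ extra points exists exactly when $\omega_N(0+)=0$.

**Matérn kernels.** For $\nu>0$, put
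$$s=\nu+D/2,\qquad r=\lceil\nu\rceil .$$
The Matérn kernel is a multiple of $|x-x'|^\nu K_\nu(|x-x'|)$. Its space is $H=H^s(\mathbb R^D)$, with $\|f\|^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$. Weak convergence in $H^s$, written $\rightharpoonup$, implies convergence in $C^{r-1}$ on bounded sets.

## 3 Risk of augmenting an accurate interpolant

### 3.1 Simple example in the plane

We begin with intuition for $\nu=3/2$. Observe a function at $(0,0)$, $(\delta,0)$ and $(2\delta,y)$. The second difference of the three values is roughly
$$\big[f(0,0)-2f(\delta,0)+f(2\delta,0)\big]+y\,\partial_yf(0,0).$$
The bracket is a functional of norm about $\delta^{3/2}$ that detects only very local structure. The last term detects the slope, which has a global effect on the fit.

When $|y|\approx\delta^{3/2}$, the two functionals have comparable norms. The interpolant then explains a microscopic wrinkle partly by a macroscopic change of slope. This realizes, with actual inputs, the harmful mixture of two eigendirections in Section 3.1.1 of the source paper. On the line there is no transverse direction in which to move the third point.

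### 3.2 General characterization

**Theorem 1.** *Let $k$ be a Matérn kernel, and let $X\subset(0,1)^D$ be finite with at least two points.*

*(a) If $D=1$, or if $D=2$ and $\nu\le1/2$, then $\omega_\infty(0+)=0$.*

*(b) If $D\ge2$ and $\nu>1$, then $\omega_N(0+)>0$ if and only if $N\ge\lceil\nu\rceil$.*

*(c) In all other cases, that is, $D\ge2$, $\nu\le1$ and $s>3/2$, we have $\omega_N(0+)=0$ for every finite $N$, but $\omega_\infty(0+)>0$.*

*In cases (b) and (c), local label-preserving augmentation suffices. For each $x_1\in X$ and each neighborhood $U$ of $x_1$, there is $c>0$ such that for every $\eta>0$ some target and some finite $E\subset U$ satisfy*
$$\|f^\star\|\le1,\qquad f^\star=f^\star(x_1)\text{ on }E,\qquad R_{\rm std}\le\eta,\qquad R_{\rm aug}\ge c .$$
*In case (b), we can take $|E|=\lceil\nu\rceil$.*

The constructions are in Appendix A and the stability statements are proved in Appendix B. The table lists the least budget that can destroy accuracy.

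| Kernel | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Laplace ($\nu=1/2$) | impossible | impossible | unbounded |
| $\nu=1$ | impossible | unbounded | unbounded |
| $\nu=3/2$ | impossible | 2 | 2 |
| $\nu=5/2$ | impossible | 3 | 3 |

Extra smoothness raises the required budget. It does not restore stability, even for the Gaussian kernel.

**Theorem 2.** *Let $D\ge2$, and let $k$ be strictly positive definite with $\Phi:\mathbb R^D\to H$ continuously differentiable. Then $\omega_\infty(0+)>0$ for every finite $X$. This remains true if $E$ is confined to any given nonempty open subset of $\mathcal X$.*

The proof is in Appendix A.5. In Theorems 2 and 3 the extra points carry their true labels, which need not equal a training label.

### 3.3 Effect of the number of standard points

Let $h=\sup_{x\in\mathcal X}\operatorname{dist}(x,X)$. The sampling inequality (Arcangéli et al., 2007) states that for $s>D/2$ there are $h_0$ and $C$ such that, if $h\le h_0$,
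$$\|z\|_{\mathcal X}\le Ch^s\|z\|\qquad\text{for all }z\in H^s\text{ vanishing on }X. \tag{1}$$
Hence $R_{\rm aug}\le Ch^{2s}\Delta$ for every augmentation. In the unstable cases, knowing that $R_{\rm std}$ is small adds nothing to this.

**Theorem 3.** *Let $k$ be a Matérn kernel with $D\ge2$ and $s>3/2$. Put $N=\lceil\nu\rceil+1$ if $\nu>1$, and $N=\infty$ otherwise.*

*(a) For each $\kappa>0$ there are $c,C,n_0>0$, depending only on $D,\nu,\kappa$, such that if $|X|=n\ge n_0$ and $h\le\kappa n^{-1/D}$, then*
$$c\,n^{-2s/D}\le\omega_N(\eta)\le\omega_\infty(\eta)\le C\,n^{-2s/D}\qquad\text{for every }\eta>0 .$$

*(b) There is one sequence of targets $f^\star_j$ and finite sets $E_j$, with $\|f_j^\star\|\le1$ and $|E_j|\le N$, that has the following property. For every $n$, if $X$ consists of $n$ independent uniform points, then as $j\to\infty$,*
$$\mathbb E R_{\rm std}\to0\qquad\text{and}\qquad\liminf\mathbb E R_{\rm aug}>0 .$$

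The proof is in Appendix A.4. Part (b) gives an unbounded ratio of expected errors with a fixed domain, uniform inputs and bounded norm. Neither the target nor the augmentation depends on the sample.

## 4 The staircase is the worst case for cubic splines

We now return to the model in the source paper's example. Let $D=1$ and $f^\star\in H^2[0,1]$, and let both estimators minimize $\int_0^1(f'')^2$ subject to their data. The complexity gap is now $\Delta=\int_0^1(e'')^2$, where $e=f^\star-\hat f_{\rm std}$.

**Theorem 4.** *Suppose $0,1\in X$, and let $h$ be the largest gap in $X$. For every finite $E$,*
$$R_{\rm aug}\le C\,R_{\rm std}^{1/4}\,(h^4\Delta)^{3/4}, \tag{2}$$
*where $C$ is absolute. If $X$ is the grid of spacing $h$, then with absolute constants,*
$$\omega_\infty(\eta)\asymp\min\{h^4,\ h^3\eta^{1/4}\}.$$
*The lower bound is attained by a smooth staircase with local label-preserving augmentation.*

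The proof is in Appendix C. For comparison, the planar Matérn kernel with the same Sobolev order $s=2$ has $\omega_\infty(\eta)\asymp h^4$ on fine grids for every $\eta>0$, by Theorem 3.

## 5 Related work and discussion

**Harm from correct labels.** The closest work is the source paper and the published treatment by Raghunathan et al. (2020). They characterize when augmentation hurts for arbitrary feature vectors, and they remove the harm by using the test distribution in the estimator. We keep the minimum norm estimator and ask which harms actual inputs can produce. Lin et al. (2022) analyze augmentation as spectral regularization. Larsen et al. (2026) show that correctly labeled insertions can degrade optimal classifiers. These works do not address the harm profile.

**Stability of interpolation.** Stability results for kernel projections in weaker norms typically assume a bounded mesh ratio (Hangelbroek et al., 2010; Ehring et al., 2025), which local augmentation destroys. Diagonal dominance of the cubic spline equations, used in Appendix C, is classical (see Sharma & Meir, 1966).

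**Oscillating boundaries.** Weakly converging constraints can leave a "strange term" in the limit (Cioranescu & Murat, 1982). Arrieta & Lamberti (2015) showed that for hinged plates the critical corrugation has period $\delta$ and amplitude $\delta^{3/2}$. Our many-point construction borrows this idea, with amplitude $\delta^{s-1/2}$. Our stability proof is an argument of the type introduced by Mosco (1969), and it relies on Netrusov's spectral synthesis theorem. To our knowledge, the classification, the exact budget and the sharp profiles are new.

**Scope.** The results concern exact interpolation and worst-case targets. The harmful points are placed more precisely as $\eta$ decreases, and we make no claim about typical random perturbations. The stability statements in Theorem 1 come without a rate.

## A Constructions of harmful augmentations

Weakly convergent sequences in $H$ are bounded and converge pointwise, so they converge in $L^2(\mathcal X)$. We use this throughout. We also multiply bounded sequences of targets by a fixed constant, without further comment, to make their norms at most one.

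### A.1 A criterion for harm

**Lemma 1.** *Let $g,e_j\in I(X)$ with $e_j\rightharpoonup0$. Let $E_j\subset\mathcal X$ be finite sets such that*
$$g+e_j=0\text{ on }E_j,\qquad \operatorname{dist}\big(g,I(X\cup E_j)\big)\ge c>0 .$$
*Then $z_j=Q_{X\cup E_j}e_j$ satisfies $\liminf\langle z_j,g\rangle\ge c^2$ and $\liminf\|z_j\|_{\mathcal X}>0$, while $\|e_j\|_{\mathcal X}\to0$.*

*Proof.* Write $P_j=P_{X\cup E_j}$. Since $P_j(g+e_j)=0$, we have $z_j=e_j+P_jg$. Therefore
$$\langle z_j,g\rangle=\langle e_j,g\rangle+\|P_jg\|^2\ge c^2-o(1).$$
Suppose $\|z_j\|_{\mathcal X}\to0$ along a subsequence, and pass to a weak limit $z$. Then $z$ vanishes on $\mathcal X$. It is also a weak limit of $P_jg$, so it lies in the closed span of $\Phi(\mathcal X)$. Hence $z=0$, which contradicts $\langle z,g\rangle\ge c^2$. ∎

### A.2 A wrinkled ramp

Write $x=(x',y)$ with $y\in\mathbb R$, and let $t$ be the first coordinate of $x'$. Let $B_\rho$ be the open ball of radius $\rho$ about the origin. Fix $\chi\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$, and fix $\chi_2\in C_c^\infty(B_2)$ equal to one on $B_1$. Put $g=y\chi$.

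**Lemma 2.** *Let $H=H^s(\mathbb R^D)$ with $D\ge2$ and $s>\max\{3/2,D/2\}$. There are $c>0$, functions $e_j\rightharpoonup0$ supported in $\operatorname{supp}\chi$, and finite sets $E_j\subset B_{1/2}$ containing $0$, such that*
$$g+e_j=0\text{ on }E_j,\qquad \operatorname{dist}(g,I(E_j))\ge c,\qquad \max_{E_j}|y|\to0 .$$
*If $\nu>1$, we can take $|E_j|=r+1$.*

*Proof.* We index the sequences by a small $\delta\to0$.

*Few points, for $\nu>1$.* Let $a_l$ be the point with $t=l\delta$ and all other coordinates zero. Define
$$L_\delta f=\sum_{l=0}^r(-1)^{r-l}\binom rl f(a_l),$$
and let $\sigma_\delta$ be the norm of this functional. Up to a constant factor,
$$\sigma_\delta^2=\int|e^{i\delta\xi_1}-1|^{2r}(1+|\xi|^2)^{-s}d\xi .$$
Dominated convergence gives $\sigma_\delta\to0$. Since $r\ge\nu$, the integral $\int\xi_1^{2r}(1+|\xi|^2)^{-s}d\xi$ diverges, so Fatou's lemma gives $\sigma_\delta/\delta^r\to\infty$.

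Let $u_\delta$ be the unit vector representing $L_\delta/\sigma_\delta$. For Schwartz functions $f$ we have $L_\delta f=O(\delta^r)$. Hence $u_\delta\rightharpoonup0$, and so $u_\delta\to0$ in $C^{r-1}(B_1)$.

Let $q_\delta(t)$ be the polynomial of degree less than $r$ that agrees with $u_\delta$ at $a_0,\dots,a_{r-1}$. By Newton's formula, its coefficients tend to zero. Put $e_\delta=\chi\,(u_\delta-q_\delta)$. Then $e_\delta\rightharpoonup0$, and
$$e_\delta(a_l)=0\quad(l<r),\qquad e_\delta(a_r)=L_\delta e_\delta=\sigma_\delta .$$

Since $r\ge2$, we have $\nabla e_\delta\to0$ uniformly. Thus $\partial_y(g+e_\delta)\in[1/2,3/2]$ on $B_{1/2}$. Moving $a_r$ in the $y$ direction, we reach a zero $b$ of $g+e_\delta$ at a height $y_\delta$ with
$$\tfrac23\sigma_\delta\le|y_\delta|\le2\sigma_\delta .$$
Take $E_\delta=\{a_0,\dots,a_{r-1},b\}$. Then $g+e_\delta=0$ on $E_\delta$.

Now let $w\in I(E_\delta)$ and $d=g-w$. We have $d(a_l)=0$ for $l<r$ and $d(b)=y_\delta$. In particular $d(a_r)=L_\delta d$. Since $\|\nabla d\|_\infty\le C\|d\|$,
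$$|y_\delta|\le|L_\delta d|+C|y_\delta|\,\|d\|\le(\tfrac32+C)\,|y_\delta|\,\|d\| .$$
This bounds $\|d\|$ from below.

*Many points, for $s>3/2$.* Put $a=\delta^{s-1/2}$, so that $a/\delta\to0$. Fix $\psi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$, and define
$$e_\delta(x)=a\sin(t/\delta)\,\psi(y/\delta)\,\chi(x).$$
For each integer $m\ge0$, we have $\|e_\delta\|_{H^m}\lesssim\delta^{s-m}$. Interpolation shows that $e_\delta$ is bounded in $H^s$. It tends to zero in $L^2$, so $e_\delta\rightharpoonup0$.

Let $\gamma(x')=-a\sin(t/\delta)$. The function $g+e_\delta$ vanishes on the surface
$$\Gamma_\delta=\{(x',\gamma(x')):|x'|\le1/4\},$$
which contains $0$.

Let $w\in I(\Gamma_\delta)$ and $d=g-w$, so that $d(x',\gamma(x'))=\gamma(x')$ for $|x'|\le1/4$. Fix a nonzero smooth $\varphi\ge0$ supported in $|x'|<1/4$. Multiplying by $-a^{-1}\varphi\sin(t/\delta)$ and integrating gives
$$\int\varphi\sin^2(t/\delta)\,dx'\le\frac1a\left|\int d(x',0)\,\varphi\sin(t/\delta)\,dx'\right|+\frac1a\int_{-a}^a\!\int|\partial_yd|\,\varphi\,dx'dy .$$
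The left side tends to $\frac12\int\varphi$. By the trace theorem and $s>3/2$,
$$\|d(\cdot,0)\|_{H^{s-1/2}}\lesssim\|d\|,\qquad \sup_y\|\partial_yd(\cdot,y)\|_{L^2}\lesssim\|d\| .$$
The Fourier transform of $\varphi\sin(t/\delta)$ consists of two translates of $\hat\varphi$ by distance $1/\delta$. Hence $\|\varphi\sin(t/\delta)\|_{H^{-(s-1/2)}}\lesssim a$. Both terms on the right are therefore $O(\|d\|)$, and $\|P_{\Gamma_\delta}g\|\ge2c$ for a fixed $c>0$.

Along increasing finite subsets $E$ with dense union in $\Gamma_\delta$, we have $P_Eg\to P_{\Gamma_\delta}g$. Choose such a subset $E_\delta$ that contains $0$ and has $\|P_{E_\delta}g\|\ge c$. ∎

Note that $e_j(0)=0$, because $0\in E_j$ and $g(0)=0$.

### A.3 Proof of the lower bounds in Theorem 1

Shrink $U$ so that $U\subset\mathcal X$ and $U\cap X=\{x_1\}$. Pick another point $x_2\in X$, and let $\phi=k(\cdot,x_2)$. This function is smooth near $x_1$. Its gradient at $x_1$ is nonzero, because $(\rho^\nu K_\nu(\rho))'=-\rho^\nu K_{\nu-1}(\rho)<0$. By the submersion theorem, there are $\beta>0$ and a diffeomorphism $\Psi$ of $B_3$ into $U$ with
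$$\Psi(0)=x_1,\qquad\phi(\Psi(x))=\phi(x_1)+\beta y .$$

Transport the objects of Lemma 2 by setting $\tilde g=g\circ\Psi^{-1}$, $\tilde e_j=e_j\circ\Psi^{-1}$ and $\tilde E_j=\Psi(E_j)$, with the functions extended by zero. Smooth changes of variables and cutoffs act boundedly on $H^s$ functions with a fixed compact support. Hence $\tilde e_j\rightharpoonup0$, and $\tilde g,\tilde e_j\in I(X)$.

If $\tilde w\in I(\tilde E_j)$, then $w=\chi_2\cdot(\tilde w\circ\Psi)$ lies in $I(E_j)$, and
$$c\le\|w-g\|=\|\chi_2\cdot((\tilde w-\tilde g)\circ\Psi)\|\le C\|\tilde w-\tilde g\| .$$
So Lemma 1 applies.

Take the targets $f_j^\star=\phi/\beta+\tilde e_j$, whose norms are bounded. Since $P_X\phi=\phi$, the standard error is $\tilde e_j$. Lemma 1 gives $R_{\rm std}\to0$ and $\liminf R_{\rm aug}>0$. For $x\in E_j$,
$$f_j^\star(\Psi(x))=\phi(x_1)/\beta+g(x)+e_j(x)=\phi(x_1)/\beta=f_j^\star(x_1),$$
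so the augmentation preserves the label. When $\nu>1$, the set $\tilde E_j\setminus\{x_1\}$ has $r$ points. ∎

### A.4 Proof of Theorem 3

**Part (a).** The upper bound is (1). For the lower bound, put $\rho=n^{-1/D}/16$. By pigeonhole, $[1/4,3/4]^D$ contains an open ball of radius $2\rho$ that misses $X$. Call its center $x_0$, and define
$$(Tf)(x)=\rho^\nu f((x-x_0)/\rho).$$
Then
$$\|Tf\|^2=\int(\rho^2+|\xi|^2)^s|\hat f|^2,\qquad\text{so}\qquad |f|_{\dot H^s}\le\|Tf\|\le\|f\| .$$

We apply Lemma 1 to $Tg$, $Te_j$ and $\tilde E_j=x_0+\rho E_j$. Only the distance condition needs checking. Let $\tilde w\in I(X\cup\tilde E_j)$, and write $\tilde w-Tg=Td$. Since $Td$ vanishes on $X$, inequality (1) gives
$$\|d\|_{L^2(B_2)}\le\rho^{-s}\|Td\|_{\mathcal X}\lesssim\|Td\| .$$
The function $g+\chi_2d$ vanishes on $E_j$. Lemma 2 and the standard local Sobolev estimate now give
$$c\le\|\chi_2d\|\lesssim\|d\|_{L^2(B_2)}+|d|_{\dot H^s}\lesssim\|Td\| .$$
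By Lemma 1, the augmented errors $z_j$ satisfy $\liminf\langle z_j,Tg\rangle\ge c'$. The constant $c'>0$ and a bound on $\|z_j\|$ are independent of $n$ and $X$.

Write $\langle z_j,Tg\rangle=\int z_jG$, where $G=(1-\nabla^2)^sTg$. Scaling gives $\|G\|_{L^2}\lesssim\rho^{-s}$. The convolution kernel of $(1-\nabla^2)^s$ is square integrable on $\{|x|\ge1/4\}$, because high derivatives of its symbol lie in $L^2$. Therefore
$$\|G\|_{L^2(\mathbb R^D\setminus\mathcal X)}\lesssim\|Tg\|_{L^1}\lesssim\rho^{\nu+D}.$$
It follows that
$$c'\le C\rho^{-s}\liminf_j\|z_j\|_{\mathcal X}+C\rho^{\nu+D}.$$
For $n\ge n_0$ this gives $\liminf R_{\rm aug}\gtrsim\rho^{2s}$, while $R_{\rm std}\to0$.

**Part (b).** Move the objects of Lemma 2 into $\mathcal X$ by one fixed dilation and translation, and keep their names. Take $f_j^\star=e_j$. The sets $E_j$ approach a fixed hyperplane, which $X$ misses almost surely.

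Fix such an $X$. For each $x\in X$, choose a smooth bump $b_x$ supported away from the hyperplane, equal to one at $x$ and zero on $X\setminus\{x\}$. Put
$$g'=g-\sum_{x\in X}g(x)b_x,\qquad e_j'=e_j-\sum_{x\in X}e_j(x)b_x .$$
For large $j$, all the bumps lie in $I(E_j)$. Thus $g'$, $e_j'$ and $E_j$ satisfy the hypotheses of Lemma 1. Since $\|e_j-e_j'\|\to0$, we get $R_{\rm std}\to0$ and $\liminf R_{\rm aug}>0$ for this $X$. The risks are uniformly bounded, so dominated convergence and Fatou's lemma finish the proof. ∎

### A.5 Proof of Theorem 2

Put $\Phi_X=Q_X\Phi$. Take a ball in the given open set that misses $X$. The vectors $\Phi_X(x)$ at distinct points of this ball are linearly independent, so $\Phi_X/\|\Phi_X\|$ is not constant there. Hence there are a point $x_0$ in the ball and a unit direction $\tau$ for which $\partial_\tau\Phi_X(x_0)$ has a nonzero component $g$ orthogonal to $\Phi_X(x_0)$.

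This $g$ lies in $I(X)$, with $g(x_0)=0$ and $\partial_\tau g(x_0)>0$. Rescale $g$ so that $\partial_\tau g\ge1$ on a small closed ball $V$ centered at $x_0$. Since $D\ge2$, the implicit function theorem gives distinct zeros $a_i\to x_0$ of $g$ in the concentric ball of half the radius.

Let $\sigma_j^2>0$ be the least eigenvalue of the Gram matrix of $\Phi_X(a_1),\dots,\Phi_X(a_j)$, and let $v$ be a unit eigenvector for it. Then $\sigma_j\le\|\Phi_X(a_j)-\Phi_X(a_{j-1})\|\to0$. Define
$$e_j=\sigma_j^{-1}\sum_{i\le j}v_i\Phi_X(a_i),\qquad\text{so that}\quad\|e_j\|=1,\quad e_j(a_i)=\sigma_jv_i\ \ (i\le j).$$
Any weak limit point of $e_j$ lies in the closed span of the $\Phi_X(a_i)$ and vanishes at every $a_i$. Thus $e_j\rightharpoonup0$. The derivative of $\Phi$ has compact range on $V$, so $\nabla e_j\to0$ uniformly on $V$.

For large $j$ and each $i\le j$, the function $g+e_j$ therefore has a zero $b_i=a_i+t_i\tau$ with $|t_i|\le2\sigma_j|v_i|$. Let $E_j=\{b_1,\dots,b_j\}$, and put
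$$p_j=\sigma_j^{-1}\sum_{i\le j}v_i\Phi_X(b_i).$$
This vector is orthogonal to $I(X\cup E_j)$. If $L$ is the Lipschitz constant of $\Phi_X$ on $V$, then $\|p_j\|\le1+2L$. Moreover,
$$\langle p_j,g\rangle=-\sigma_j^{-1}\sum_iv_ie_j(b_i)=-1+O\big(\sup_V|\nabla e_j|\big)\to-1 .$$
So $\operatorname{dist}(g,I(X\cup E_j))$ is bounded below, and Lemma 1 applies. ∎

## B Proof of the stability statements in Theorem 1

### B.1 Reduction to an approximation property

**Lemma 3.** *Suppose the following holds whenever $Y_j=X\cup E_j$ with $|E_j|\le N$, $z_j\in I(Y_j)$ and $z_j\rightharpoonup z$: along a subsequence, $\operatorname{dist}(z,I(Y_j))\to0$. Then $\omega_N(0+)=0$.*

*Proof.* Otherwise there are bounded $e_j$ and sets $Y_j$ such that $\|e_j\|_{\mathcal X}\to0$, while $z_j=Q_{Y_j}e_j$ has $\|z_j\|_{\mathcal X}\ge c>0$. Pass to a subsequence along which $e_j$ converges weakly. The limit vanishes on $\mathcal X$, so subtracting it from $e_j$ changes neither risk. We may thus assume $e_j\rightharpoonup0$ and $z_j\rightharpoonup z$.

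Along a further subsequence, $Q_{Y_j}z\to z$ in norm. Hence
$$\|z\|^2=\lim\langle z_j,z\rangle=\lim\langle e_j,Q_{Y_j}z\rangle=0 .$$
This forces $\|z_j\|_{\mathcal X}\to0$, a contradiction. ∎

### B.2 Cutting a function off near its zeros

We use three results from Adams & Hedberg (1996). Here "$\alpha$-q.e." means outside a set of zero Bessel $(\alpha,2)$-capacity, and functions are taken in their quasicontinuous representatives.

- **(F1)** (Netrusov; Theorem 10.1.1.) Let $F$ be closed and $z\in H^s$. Suppose $\partial^\beta z=0$ holds $(s-|\beta|)$-q.e. on $F$ for every $|\beta|<s$. Then for each $\varepsilon>0$ there is $\zeta\in C_c^\infty(\mathbb R^D\setminus F)$ with $\|z-\zeta z\|<\varepsilon$.
- **(F2)** (Theorem 5.1.9.) If $0<2\alpha\le D$, sets of $\sigma$-finite $(D-2\alpha)$-dimensional Hausdorff measure have zero $(\alpha,2)$-capacity.
- **(F3)** (Theorem 6.2.1.) If $0<2\alpha\le D$, the averages of an $H^\alpha$ function over shrinking balls converge to its value $\alpha$-q.e.

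**Lemma 4.** *Let $F$ be compact, and suppose that $z\in H^s$ and all its derivatives of order less than $r$ vanish on $F$. Assume that $F$ is finite, or $D=1$, or $D=2$ and $\nu\le1/2$. Then the conclusion of (F1) holds.*

*Proof.* Only the orders $r\le|\beta|<s$ need checking. For these, $s-|\beta|\le D/2$, so (F2) settles the case of finite $F$.

In the other two cases, $\alpha=s-r\le1/2$. There is nothing to check if $\alpha\le0$, and otherwise only $|\beta|=r$ occurs. Put $v=z^{(r-1)}$ if $D=1$, and $v=z$ if $D=2$. Then $v\in H^{1+\alpha}$ is continuous and vanishes on $F$. We must show that $\nabla v=0$ holds $\alpha$-q.e. on $F$.

Let $\mu$ be the finite measure with density
$$a\mapsto\int|\nabla v(a)-\nabla v(b)|^2\,|a-b|^{-D-2\alpha}\,db .$$
Outside a set of zero $(D-2\alpha)$-dimensional measure, $\mu(B(x,\rho))=o(\rho^{D-2\alpha})$ as $\rho\to0$ (Evans & Gariepy, 1992, §2.4.3).

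Since $1+\alpha>D/2$, the scaled Sobolev–Poincaré inequality gives an affine function $\ell_\rho$, whose gradient is the average of $\nabla v$ over $B(x,\rho)$, such that at these points
$$\sup_{B(x,\rho)}|v-\ell_\rho|\lesssim\rho^{1+\alpha-D/2}\,\mu(B(x,\rho))^{1/2}=o(\rho).$$
By (F2) and (F3), $v$ is therefore differentiable $\alpha$-q.e., with gradient equal to the quasicontinuous representative of $\nabla v$.

Let $F'$ be the set of points of $F$ at which $v$ is differentiable with nonzero gradient. Fix a countable dense set of unit vectors. Since $v=0$ on $F$, each $x\in F'$ has a vector $\tau$ in this set and an integer $m$ such that
$$|\tau\cdot(\tilde x-x)|\le\tfrac12|\tilde x-x|\qquad\text{for all }\tilde x\in F\text{ with }|\tilde x-x|<1/m .$$
Points that share $(\tau,m)$ and lie in a set of diameter less than $1/m$ form a Lipschitz graph over a subset of $\tau^\perp$. For $D=1$ they form at most one point. So $F'$ has $\sigma$-finite $(D-1)$-dimensional measure. As $D-2\alpha\ge D-1$, fact (F2) shows that $F'$ has zero capacity. ∎

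### B.3 Verifying the approximation property

Let $Y_j$, $z_j$ and $z$ be as in Lemma 3. Fix a countable base of open balls. Pass to a subsequence along which $|Y_j\cap V|$ converges in $\{0,1,\dots,\infty\}$ for every ball $V$ in the base. Let $m(x)$ be the least of these limits over $V\ni x$.

The function $m$ is upper semicontinuous, so $K=\{m\ge1\}$ is compact. We have $z=0$ on $K$. Any compact set disjoint from $K$ eventually misses $Y_j$. If $1\le m(x)<\infty$, then every sufficiently small base ball around $x$ eventually contains exactly $m(x)$ points of $Y_j$. These points converge to $x$, and $x$ is isolated in $K$.

We choose a compact set $F\subset K$ according to the statement being proved.

1. If $D=1$, take $F=\{m\ge r\}$. By Rolle's theorem and convergence in $C^{r-1}$, all derivatives of $z$ of order less than $r$ vanish on $F$.
2. If $D=2$ and $\nu\le1/2$, take $F=K$. Here $r=1$.
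3. If $\nu\le1$ and $N<\infty$, take $F=K$. Here $r=1$ and $K$ is finite.
4. If $N<r$, take $F=\emptyset$. Here $m\le N+1\le r$, because a small ball contains at most one point of $X$.

These cases cover every stability claim in Theorem 1. In each of them Lemma 4 applies to $F$, and $m\le r$ on $K\setminus F$.

Given $\varepsilon>0$, take $\zeta$ from Lemma 4. The set $K\cap\operatorname{supp}\zeta$ is compact and consists of isolated points, so it is a finite set $\{x_1,\dots,x_M\}$. Choose disjoint, sufficiently small base balls $V_l\ni x_l$. Choose cutoffs $\chi_l\in C_c^\infty(V_l)$ equal to one near $x_l$.

We correct $\zeta z$ near these points by Kergin interpolation (Kergin, 1980; Micchelli, 1980). For points $y_0,\dots,y_{m-1}$ in a ball and $v\in C^{m-1}$, the polynomial
$$\Pi v(x)=\sum_{i=0}^{m-1}\int_{S_i}D^iv(\theta_0y_0+\dots+\theta_iy_i)\,[x-y_0,\dots,x-y_{i-1}]\,d\theta$$
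agrees with $v$ at all $m$ points. Here $S_i$ is the standard $i$-simplex, with volume $1/i!$. The formula shows that the coefficients of $\Pi v$ are $O(\|v\|_{C^{m-1}})$, uniformly in the points.

Let $\Pi_{j,l}$ be this operator for the $m(x_l)\le r$ points of $Y_j\cap V_l$, and put
$$w_j=\zeta z+\sum_{l=1}^M\chi_l\,\Pi_{j,l}\big(\zeta\,(z_j-z)\big).$$
For large $j$, we have $w_j=\zeta z_j=0$ on each $Y_j\cap V_l$, and every term vanishes at the other points of $Y_j$. Thus $w_j\in I(Y_j)$.

Since $z_j\to z$ in $C^{r-1}$ on bounded sets, the sum tends to zero in $H^s$. Hence $\limsup\operatorname{dist}(z,I(Y_j))\le\varepsilon$. As $\varepsilon$ was arbitrary, Lemma 3 completes the proof of Theorem 1. ∎

## C Proof of Theorem 4

### C.1 Upper bound

Let $0=y_0<\dots<y_M=1$ be the points of $X\cup E$. Let $u$ be the natural cubic spline interpolating $e$ at these points. Interpolation on $X\cup E$ reproduces $\hat f_{\rm std}$, so the augmented error is $z=e-u$.

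Write $m_i=u'(y_i)$, and let $d_i$ be the difference quotient of $e$ on $[y_i,y_{i+1}]$. The spline equations are
$$\lambda_im_{i-1}+2m_i+(1-\lambda_i)m_{i+1}=3\big(\lambda_id_{i-1}+(1-\lambda_i)d_i\big).$$
Here $\lambda_i=(y_{i+1}-y_i)/(y_{i+1}-y_{i-1})$ at interior knots, $\lambda_0=0$ and $\lambda_M=1$. This system has the form $(2\,\mathrm{Id}+A)m=b$, with $A$ stochastic and tridiagonal. Hence
$$m=\sum_{l\ge0}(-1)^l2^{-l-1}A^lb .$$

Define $S_l(x)=\sup\{|e'(\tilde x)|:\tilde x\in[0,1],\ |\tilde x-x|\le lh\}$. Adjacent knots are at most $h$ apart, so
$$|m_i|\le3\sum_{l\ge0}2^{-l-1}S_{l+1}(y_i).$$
On $[y_i,y_{i+1}]$ we have $|u'|\lesssim|m_i|+|m_{i+1}|+|d_i|$. Since $z$ vanishes at the knots,
$$|z(x)|\lesssim h\sum_{l\ge0}2^{-l}S_{l+2}(x).$$

Partition $[0,1]$ into equal cells $J$ whose length lies in $[h/2,h]$. For $l\ge1$ we have $\|S_l\|_{\mathcal X}^2\lesssim lh\sum_J\sup_J|e'|^2$. Minkowski's inequality then gives
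$$R_{\rm aug}\lesssim h^3\sum_J\sup_J|e'|^2 .$$

On any interval of length $\rho$, we have $\sup|e'|^2\lesssim\rho^{-3}\int e^2+\rho\int(e'')^2$. For $\rho\le h/2$ we can apply this inside each cell, which yields
$$R_{\rm aug}\lesssim h^3\big(\rho^{-3}R_{\rm std}+\rho\Delta\big).$$
Wirtinger's inequality on each gap of $X$ gives $R_{\rm std}\le(h/\pi)^4\Delta$. If $e\ne0$, we may therefore take $\rho=(R_{\rm std}/\Delta)^{1/4}$, which proves (2). The case $e=0$ is trivial. Together, (2) and the Wirtinger bound give $\omega_\infty(\eta)\lesssim\min\{h^4,h^3\eta^{1/4}\}$.

### C.2 The extremal staircase

Let $X=\{0,h,\dots,1\}$. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(t)=t$ on $[-1/2,1/2]$. For $0<\rho\le c_0h$, with $c_0$ a small absolute constant, define
$$f^\star(x)=x-\sum_{i=0}^{1/h}\rho\,\psi\big((x-ih)/\rho\big).$$
This target is flat near every grid point, and $\hat f_{\rm std}(x)=x$. Direct computation gives
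$$R_{\rm std}=\frac{\rho^3}{h}\int\psi^2,\qquad\Delta=\frac1{\rho h}\int(\psi'')^2 .$$

Augment with the points $ih\pm\delta$ that lie in $[0,1]$, where $\delta<\rho/2$. Each carries the label of $ih$.

As $\delta\to0$, the augmented splines stay bounded in $H^2$, so they have subsequential limits in $C^1$. Any such limit is cubic on each grid cell. At $ih$ it has value $ih$ and, by Rolle's theorem, slope zero. It is therefore the function
$$ih+th\ \mapsto\ ih+h(3t^2-2t^3),\qquad0\le t\le1 .$$
Its squared $L^2$ distance from the function $x$ is $h^2/210$. If $c_0$ is small enough, then $R_{\rm std}\le h^2/840$. The triangle inequality gives $R_{\rm aug}\ge h^2/1000$ for small $\delta$.

Dividing the target by $\sqrt\Delta$ gives $R_{\rm std}\asymp\rho^4$ and $R_{\rm aug}\gtrsim\rho h^3$. Taking $\rho$ to be a small constant times $\min\{h,\eta^{1/4}\}$ proves the lower bound. ∎
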